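# Almost Convexity of Sums under Linear Groups, with Applications to Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a qualification condition, the sum of two almost convex functions need not be almost convex. We determine the closed groups $G\subseteq GL(m,\mathbb R)$, $m\ge3$, for which a generic change of variables can replace that condition. If $G$ contains a conjugate of $SO(m)$, of $SU(2)$ ($m=4$), of $G_2$ ($m=7$), of $\mathrm{Spin}(7)$ ($m=8$) or of $SL(k,\mathbb C)$ ($m=2k\ge6$), then for all proper almost convex $f,g$ and almost every $M\in G$, the function $f(x)+g(Mx+a)$ is almost convex for every $a$. For each of the remaining groups there is a single pair $f,g$ such that, for every $M\in G$ and a suitable $a$, this function has local minimizers that are not global.

The same list describes the groups for which Schneider's theorem on parallel boundary segments of two convex bodies remains true. In particular, it holds for $U(2)$, whereas for $k\ge3$ one convex body violates its conclusion at every element of $U(k)$.

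*Keywords:* Almost convexity, near convexity, sum rule, boundary segments, transitive linear groups, optimization.

*2020 Mathematics Subject Classification:* 26B25, 52A20, 52A22, 90C26.

## 1. Introduction

Sets lying between a convex set and its closure are called nearly convex. They arise as domains of maximal monotone operators [10], and their calculus was developed by Bauschke, Moffat and Wang [2]. Functions with a nearly convex epigraph, called almost convex, were used in duality theory by Boţ, Kassay and Wanka [4] and studied systematically by Li and Mastroeni [8]. They retain much of the behaviour of convex functions. For example, their local minimizers are global.

Addition is the delicate operation. Theorem 4.18 of [8] asserts that sums of almost convex functions are always almost convex, and the proof of [8, Theorem 6.12] uses the corresponding assertion for $f(x)+g(Mx)$. Nam, Thieu and Yen [12] showed that the former is false in general, and true when the relative interiors of the domains meet. See also [19] for the role of this condition in optimization. In the family

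$$h_{M,a}(x):=f(x)+g(Mx+a),\qquad a\in\mathbb R^m,\tag{1}$$

the condition fails whenever $a$ makes the two domains just touch.

In this paper we ask how freely $M$ must be allowed to vary so that, for almost every $M$, all members of the family (1) are almost convex. We answer this when $M$ ranges over a closed subgroup $G$ of $GL(m,\mathbb R)$, $m\ge3$. The property holds for all proper almost convex $f,g$ if and only if $G$ contains a conjugate of one of the groups

$$SO(m);\quad SU(2)\ (m=4);\quad G_2\ (m=7);\quad \mathrm{Spin}(7)\ (m=8);\quad SL(k,\mathbb C)\ (m=2k\ge6).\tag{2}$$

Otherwise it fails, for one pair $f,g$, at every $M\in G$ (Theorem 6.2). Thus on $\mathbb C^3$ a generic real rotation suffices, and so does a generic complex matrix, but there is a pair for which no unitary matrix does. No such pair has semialgebraic domains (Proposition 6.4).

The question is equivalent to one about segments in the boundaries of convex sets. Ewald, Larman and Rogers [5] proved that the directions of these segments form a null set. Schneider [17], [18, Section 2.3] proved that, after almost every rotation of one of them, two convex bodies have no parallel segments in parallel supporting hyperplanes. This is the geometric content of the case $G=SO(m)$. The strongest related result known to us is due to Fu, Pokorný and Rataj [6, Theorem A]: the pairs formed by the direction of a boundary segment and a corresponding normal have $\sigma$-finite $(m-2)$-dimensional Minkowski content. It readily gives the same conclusion for groups transitive on orthonormal pairs, hence for $G_2$ and $\mathrm{Spin}(7)$. To our knowledge, the cases of $SU(2)$ and $SL(k,\mathbb C)$, the counterexamples for groups transitive on directions, and the classification are new.

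Our positive results refine the cap covering method of [5], in the coordinates given by differences of convex functions that were used by Pavlica and Zajíček [13]. The counterexamples are in the spirit of Whitney's example on critical values [21] and of Balogh's large characteristic sets of $C^{1,1}$ surfaces [1]. We make two Cantor sets intersect by reproducing an overlap from one scale to the next, an idea familiar from Moreira and Yoccoz [11]. Each step uses the greedy covering argument (see [9]).

The rest of the paper proceeds as follows. Section 2 collects known facts. Section 3 translates the question into one about boundary segments. Sections 4 and 5 contain the positive and the negative results, respectively. Section 6 gives the classification and its consequences for optimization problems.

## 2. Preliminaries on convex analysis and linear groups

Throughout, $m\ge3$ and $S$ is the unit sphere of $\mathbb R^m$. We use the notation of [8, 15]. In particular, $\delta_K$ and $\sigma_K$ are the indicator and support functions of $K$, and $\widetilde{\mathbb R}:=\mathbb R\cup\{+\infty\}$. A *convex body* is a compact convex set with nonempty interior. A set $A$ is *nearly convex* if $D\subseteq A\subseteq\operatorname{cl}D$ for some convex, possibly empty, set $D$. A function $f:\mathbb R^m\to\widetilde{\mathbb R}$ is *almost convex* if $\operatorname{epi}f$ is nearly convex. Invertible affine changes of variables preserve this property.

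For a closed subgroup $G$ of $GL(m,\mathbb R)$, we write $G^\circ$ for its identity component and $\mathfrak g$ for its Lie algebra. "Null" and "almost every" in $G$ refer to Haar measure. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.1.** [8, Proposition 4.6], [12, Corollary 4.3], [4, Theorem 2.3] *Let $f,g:\mathbb R^m\to\widetilde{\mathbb R}$ be proper and almost convex.*

- (i) *The set $\operatorname{cl}(\operatorname{dom}f)$ is convex and has the same relative interior as $\operatorname{dom}f$.*
- (ii) *If $\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$, then $f+g$ is almost convex.*
- (iii) *Every local minimizer of $f$ in $\operatorname{dom}f$ is a global minimizer.*

The next lemma gathers three classical tools. See [18, Section 2.3], [20, Theorem 14.25] and [14], respectively.

**Lemma 2.2.**

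- (i) *If a convex body $D\subseteq\mathbb R^n$ has centroid $b$, then $b-D\subseteq n(D-b)$. Consequently $D-D\subseteq(n+1)(D-b)$, and every affine function $\ell$ that is nonnegative on $D$ satisfies $\max_D\ell\le2(n+1)\ell(x)$ for all $x\in\frac12(b+D)$.*
- (ii) *(Alexandrov) If $\varphi:\mathbb R^n\to\mathbb R$ is convex, then for almost every $y_0$ there is a polynomial $\hat\varphi$ of degree at most two such that $\varphi(y)=\hat\varphi(y)+o(\|y-y_0\|^2)$ and $\sup_{p\in\partial\varphi(y)}\|p-\nabla\hat\varphi(y)\|=o(\|y-y_0\|)$.*
- (iii) *A list of $N$ real polynomials of degree at most $j$ in $l$ variables realizes at most $C(j,l)N^l$ sign vectors in $\{-1,0,1\}^N$.*

We also need the classification of transitive linear groups.

**Lemma 2.3.** [7, Theorem 6.17] *Let $P\subseteq GL(m,\mathbb R)$, $m\ge3$, be a closed connected group transitive on $\mathbb R^m\setminus\{0\}$. Up to conjugation, its commutator group $[P,P]$ is one of the following:*

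- *$SO(m)$ or $SL(m,\mathbb R)$;*
- *$SU(k)$, $SL(k,\mathbb C)$ or $Sp(2k,\mathbb R)$, with $m=2k$;*
- *$Sp(k)$, $Sp(k)Sp(1)$, $SL(k,\mathbb H)$, $SL(k,\mathbb H)Sp(1)$ or $Sp(2k,\mathbb C)$, with $m=4k$;*
- *$G_2$ with $m=7$, $\mathrm{Spin}(7)$ with $m=8$, or $\mathrm{Spin}(9)$ or $\mathrm{Spin}(9,1)$ with $m=16$.*

*Moreover, $P$ is contained in the product of $[P,P]$ and the group of nonzero real, complex or quaternionic scalars that centralizes it.*

## 3. Basic results on boundary flags

In this section we reduce the almost convexity of (1) to the disjointness of two sets of flags.

A *flag* is an element $\lambda=(e,u)$ of the $(2m-3)$-dimensional manifold

$$\mathbb F:=\{(e,u)\in S\times S:\langle e,u\rangle=0\}.$$

We call $u$ its *normal*. The group $GL(m,\mathbb R)$ acts on $\mathbb F$ by

$$M(e,u):=\Big(\frac{Me}{\|Me\|},\frac{M^{-\top}u}{\|M^{-\top}u\|}\Big).$$

**Definition 3.1.** For a nonempty closed convex set $K\subseteq\mathbb R^m$, let $\Lambda(K)$ be the set of flags $(e,u)$ such that $\{x\in K:\langle x,u\rangle=\sigma_K(u)\}$ contains a nondegenerate segment parallel to $e$.

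Clearly $\Lambda(MK+a)=M\Lambda(K)$. The flags witnessed by a segment of length $1/j$ in the closed ball of radius $j$ about the origin form a compact set, so $\Lambda(K)$ is $\sigma$-compact.

For $\lambda=(e,u)$ and $\lambda'=(e',u')$, put

$$d(\lambda,\lambda'):=\max\big\{\|e-e'\|,\ \|u-u'\|,\ |\langle e,u'\rangle|^{1/2},\ |\langle e',u\rangle|^{1/2}\big\}.$$

**Lemma 3.2.** *The function $d$ is an $O(m)$-invariant metric inducing the usual topology of $\mathbb F$. If $\|M\|,\|M^{-1}\|\le R$, then $M$ changes $d$-distances, and Euclidean distances between normals, by a factor between $(2R^2)^{-1}$ and $2R^2$.*

**Proof.** The triangle inequality follows from the identity

$$\langle e,u''\rangle=\langle e,u'\rangle+\langle e',u''\rangle+\langle e-e',u''-u'\rangle.\tag{3}$$

The bounds follow from $\langle Me,M^{-\top}u'\rangle=\langle e,u'\rangle$ and $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$, applied to both $M$ and $M^{-1}$. The other assertions are immediate. □

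**Proposition 3.3.**

- (i) *Let $f,g$ be proper and almost convex, $K:=\operatorname{cl}(\operatorname{dom}f)$ and $L:=-\operatorname{cl}(\operatorname{dom}g)$. If $M$ is invertible and $M\Lambda(K)\cap\Lambda(L)=\emptyset$, then $h_{M,a}$ is almost convex for every $a$.*
- (ii) *Let $K$ be a convex body and $g:=\delta_{-K}$. There is an almost convex $f$ with domain $K$ such that, whenever $M$ is invertible and $M\Lambda(K)\cap\Lambda(K)\ne\emptyset$, some $h_{M,a}$ has infinitely many different local minimum values.*

**Proof.** (i) The closure of the domain of $x\mapsto g(Mx+a)$ is $K':=-M^{-1}(L+a)$. If $\operatorname{ri}K\cap\operatorname{ri}K'\ne\emptyset$, apply Lemma 2.1. Otherwise there is $u\in S$ with $\sup_K\langle\cdot,u\rangle\le\inf_{K'}\langle\cdot,u\rangle$. If $K\cap K'$ contained a segment with direction $e$, then $(e,u)\in\Lambda(K)\cap\Lambda(M^{-1}L)$, contrary to the assumption. Hence $\operatorname{dom}h_{M,a}$ has at most one point, and $h_{M,a}$ is convex.

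(ii) Let $\theta(t):=1-1/q$ if $t$ is rational with least denominator $q\ge1$, and $\theta(t):=1$ otherwise. Every rational number is a local minimizer of $\theta$. Define $f(x)$ to be $0$ on $\operatorname{int}K$, $\theta(\|x\|^2)$ on the boundary of $K$, and $+\infty$ elsewhere. Its epigraph lies between $\operatorname{int}K\times\mathbb R_+$ and $K\times\mathbb R_+$, so $f$ is almost convex.

Take $(e,u)\in\Lambda(K)\cap\Lambda(M^{-1}K)$. Let $x_0\in K$ and $y_0\in M^{-1}K$ be the midpoints of corresponding segments, and put $a:=-M(x_0+y_0)$. Then

$$\operatorname{dom}h_{M,a}=K\cap(x_0+y_0-M^{-1}K).$$

This set lies in the supporting hyperplane of $K$ with normal $u$, and it contains a nondegenerate segment. On it, $h_{M,a}(x)=\theta(\|x\|^2)$. Each of its points with $\|x\|^2$ rational is a local minimizer, and infinitely many denominators occur. □

We call $Z\subseteq\mathbb F$ *admissible* if there is $C>0$ such that

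$$|\langle e,u'\rangle|\le C\|u-u'\|^2\quad\text{for all }(e,u),(e',u')\in Z.\tag{4}$$

**Lemma 3.4.**

- (i) *Every admissible set is contained in $\Lambda(K)$ for some nonempty compact convex set $K$.*
- (ii) *For countably many nonempty compact convex sets $K_j$, there is a convex body $K$ with $\bigcup_j\Lambda(K_j)\subseteq\Lambda(K)$.*

**Proof.** (i) Assume $Z\neq\emptyset$. Let $K$ be the closed convex hull of the points $u+te$, where $(e,u)\in Z$ and $0\le t\le1/(2C)$. For $(e',u')\in Z$,

$$\langle u+te,u'\rangle\le1-\tfrac12\|u-u'\|^2+tC\|u-u'\|^2\le1.$$

The value $1$ is attained at all the points $u'+te'$, so $(e',u')\in\Lambda(K)$.

(ii) Add to the unit ball the Minkowski sum $\sum_jt_jK_j$, with $t_j>0$ small enough for convergence. A sum of maximizers of $\langle\cdot,u\rangle$ on the summands is a maximizer on the sum. □

**Definition 3.5.** A closed subgroup $G$ of $GL(m,\mathbb R)$ is

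- (a) *qualifying* if $\{M\in G:M\Lambda(K)\cap\Lambda(L)\ne\emptyset\}$ is null for all nonempty closed convex sets $K,L$;
- (b) *obstructed* if some convex body $K$ satisfies $M\Lambda(K)\cap\Lambda(K)\ne\emptyset$ for every $M\in G$.

The two properties exclude each other, and both are invariant under conjugation.

**Lemma 3.6.** *A closed group containing a qualifying group is qualifying. If $G^\circ$ is obstructed, then so is $G$.*

**Proof.** Let $G_0\subseteq G$ be qualifying, and let $E\subseteq G$ be the set in Definition 3.5(a). It is a countable union of closed sets. For each $M\in G$, the set $\{N\in G_0:MN\in E\}$ is null, by the definition applied to $K$ and $M^{-1}L$. By Fubini's theorem some $EN^{-1}$ is null, and hence so is $E$.

For the second assertion, let $K$ witness that $G^\circ$ is obstructed. Write $G=\bigcup_jM_jG^\circ$, a countable union, and apply Lemma 3.4(ii) to $K$ and the bodies $M_jK$. □

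We shall use the condition

$$\text{for every }(e,u)\in\mathbb F\text{ there is }X\in\mathfrak g\text{ with }\langle Xe,u\rangle\ne0.\tag{T}$$

It says that all orbits of $G^\circ$ on the sphere of rays are open, that is, that $G^\circ$ is transitive on rays.

## 4. Qualifying groups

In this section we prove that the groups in (2) are qualifying. We begin with coordinates for $\Lambda(K)$. Put $n:=m-2$.

Let $\varphi,\psi:\mathbb R^n\to\mathbb R$ be convex, $\eta:=\varphi-\psi$, and let $U\subseteq\mathbb R^n$ be a closed ball. For $y\in U$ and $w\in\partial\varphi(y)-\partial\psi(y)$, the vectors

$$\tilde e(y,w):=\big(w,\ \eta(y)-\langle y,w\rangle,\ 1\big),\qquad\tilde u(y):=\big(y,\ 1,\ -\eta(y)\big)\tag{5}$$

are orthogonal. Normalizing them gives a flag, which we say lies *over* $y$. The set of all these flags, in any orthonormal coordinate system, is called a *patch*. The parameters $(y,w)$ form a compact set, the flag is a Lipschitz function of $(y,w)$, and its normal is a Lipschitz function of $y$. Moreover,

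$$\langle\tilde e(y,w),\tilde u(y')\rangle=-\big[\eta(y')-\eta(y)-\langle w,y'-y\rangle\big].\tag{6}$$

**Lemma 4.1.** *For every nonempty closed convex set $K$, countably many patches cover $\Lambda(K)$.*

**Proof.** Let $(e,u)\in\Lambda(K)$. Since $e\perp u$, a signed permutation of the coordinates makes $e_m>0$ and $u_{m-1}>0$. A witnessing segment lies in a closed ball $B$ of integer radius about the origin, and it crosses two rational levels $s<t$ of the last coordinate. Put

$$P:=\frac{\{x\in\mathbb R^{m-1}:(x,t)\in K\cap B\}}{t-s},\qquad Q:=\frac{\{x\in\mathbb R^{m-1}:(x,s)\in K\cap B\}}{t-s}.$$

The crossing points give $\bar p\in P$ and $\bar q\in Q$ such that $e$ is a positive multiple of $(\bar p-\bar q,1)$. Write $u$ as a positive multiple of $(y,1,\tau)$. Then $\bar p$ and $\bar q$ maximize $\langle\cdot,(y,1)\rangle$ on $P$ and $Q$.

Set $\varphi:=\sigma_P(\cdot,1)$ and $\psi:=\sigma_Q(\cdot,1)$. It follows that $\bar p=(p,\varphi(y)-\langle y,p\rangle)$ with $p\in\partial\varphi(y)$, and likewise for $\bar q$ and $\psi$. Orthogonality gives $\tau=-\eta(y)$, so $(e,u)$ has the form (5). Only countably many coordinate systems and pairs $(\varphi,\psi)$ occur, and $U$ can be taken with centre $0$ and integer radius. □

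**Lemma 4.2.** *For every patch there are constants $C$ and $C_T$ $(T\ge1)$ with the following properties, for all $0<\varepsilon<1$.*

- (i) *The patch is covered by at most $C\varepsilon^{-n}$ sets of $d$-diameter at most $C\varepsilon$.*
- (ii) *The ball $U$ is covered by at most $C\varepsilon^{-n}$ sets, called cells, such that any two flags $(e,u),(e',u')$ over the same cell satisfy $\|u-u'\|\le C\varepsilon$ and $|\langle e,u'\rangle|\le C\varepsilon^2$.*
- (iii) *For each $T\ge1$, one can discard at most $C\varepsilon^{-n}/T$ cells so that every ball of radius $\varepsilon$ meets at most $C_T$ of the remaining ones.*

**Proof.** Let $\Phi:=\varphi+\psi+\frac12\|\cdot\|^2$, and put

$$\gamma_y(z):=\Phi(y)+\Phi^*(z)-\langle y,z\rangle\ge0,\qquad D(y):=\{z:\gamma_y(z)\le\varepsilon^2\}.$$

Thus $D(y)$ is the $\varepsilon^2$-subdifferential of $\Phi$ at $y$. For $y\in U$ these compact convex sets lie in a fixed ball. If $z\in\partial\Phi(y)$, then strong convexity of $\Phi$ shows that $D(y)$ contains the ball of radius $\varepsilon$ about $z$. Since $\gamma_y$ is convex and vanishes at $z$,

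$$\{\gamma_y\le t\varepsilon^2\}\subseteq z+t(D(y)-z)\quad\text{for }t\ge1.\tag{7}$$

Let $D'(y)$ be $D(y)$ shrunk by the factor $\frac12$ about its centroid. Choose a maximal, necessarily finite, family of points $y_i\in U$ for which the sets $D'(y_i)$ are disjoint. Define

$$D_i:=D(y_i),\qquad v_i:=\varepsilon^{-n}\operatorname{vol}D_i,\qquad U_i:=\{y\in U:D'(y)\cap D'(y_i)\ne\emptyset\}.$$

The cells $U_i$ cover $U$, and

$$v_i\ge c,\qquad\sum_iv_i\le C\varepsilon^{-n}.\tag{8}$$

Fix $p_i\in\partial\varphi(y_i)$ and $q_i\in\partial\psi(y_i)$, and put $z_i:=p_i+q_i+y_i\in\partial\Phi(y_i)$.

*Proof of (ii).* The number of cells is bounded by (8). Let $y\in U_i$. The affine function $\ell:=\gamma_{y_i}-\gamma_y+\varepsilon^2$ satisfies $\ell\ge\gamma_{y_i}\ge0$ on $D(y)$, and $\ell\le2\varepsilon^2$ on $D'(y)\cap D'(y_i)$. With $\kappa:=4(n+1)$, Lemma 2.2(i) and symmetry give

$$\gamma_{y_i}\le\kappa\varepsilon^2\text{ on }D(y),\qquad\gamma_y\le\kappa\varepsilon^2\text{ on }D_i.\tag{9}$$

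Now let $y,y'\in U_i$, $p\in\partial\varphi(y)$, $q\in\partial\psi(y)$ and $z:=p+q+y$. By (9) and (7), $z=z_i+\kappa(\tilde z-z_i)$ with $\tilde z\in D_i$. The affine function $\gamma_{y'}-\gamma_{y_i}$ is nonnegative at $z_i$ and at most $\kappa\varepsilon^2$ at $\tilde z$, so it is at most $\kappa^2\varepsilon^2$ at $z$. Thus $\gamma_{y'}(z)\le\kappa_1\varepsilon^2$, where $\kappa_1:=\kappa^2+\kappa$. As $z\in\partial\Phi(y)$, this reads

$$\big[\varphi(y')-\varphi(y)-\langle p,y'-y\rangle\big]+\big[\psi(y')-\psi(y)-\langle q,y'-y\rangle\big]+\tfrac12\|y'-y\|^2\le\kappa_1\varepsilon^2.\tag{10}$$

All three terms are nonnegative. Hence $\operatorname{diam}U_i\le C\varepsilon$, and (ii) follows from (6).

*Proof of (i).* Taking $y'=y_i$ in (10) shows that $p$ is a $\kappa_1\varepsilon^2$-subgradient of $\varphi$ at $y_i$. Hence $\gamma_{y_i}(p+q_i+y_i)\le\kappa_1\varepsilon^2$, and (7) gives $p-p_i\in\kappa_1(D_i-z_i)$. The same holds for $q-q_i$.

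All values of $w=p-q$ over $U_i$ therefore lie in one translate of $\kappa_1(D_i-D_i)$. This convex set contains a ball of radius $\varepsilon$ and has volume at most $Cv_i\varepsilon^n$, so it is covered by $Cv_i$ balls of radius $\varepsilon$. By (ii), the flags over $U_i$ with $w$ in one such ball form a set of $d$-diameter at most $C\varepsilon$. Now apply (8).

*Proof of (iii).* Discard the cells with $v_i>T$. By (8), there are at most $C\varepsilon^{-n}/T$ of them. Each remaining $D_i$ contains a ball of radius $\varepsilon$ and has volume at most $T\varepsilon^n$. Its diameter is therefore at most $\Delta\varepsilon$, where $\Delta:=CT$.

Let $i,j$ be remaining indices with $\|y_i-y_j\|<\varepsilon/\Delta$. We claim that $z_j\in D_i$. Otherwise $t:=\gamma_{y_i}(z_j)/\varepsilon^2>1$, and (7) gives $\|z_j-z_i\|\le t\Delta\varepsilon$. This yields the contradiction

$$t\varepsilon^2\le\gamma_{y_i}(z_j)+\gamma_{y_j}(z_i)=\langle y_j-y_i,z_j-z_i\rangle<t\varepsilon^2.$$

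For fixed $i$, the corresponding disjoint sets $D'(y_j)$ thus lie within distance $2\Delta\varepsilon$ of $z_i$. There are at most $C\Delta^n$ of them. Finally, the points $y_j$ of the cells meeting a given ball of radius $\varepsilon$ lie in a ball of radius $C\varepsilon$. Covering the latter by balls of radius $\varepsilon/(3\Delta)$ proves (iii). □

**Theorem 4.3.** *If a closed group $G$ satisfies* (T) *and all its orbits in $\mathbb F$ have codimension at most one, then $G$ is qualifying.*

**Proof.** Let $\mu$ be a Haar measure and $V\subseteq G$ a compact set. We claim that, uniformly in $\lambda,\lambda'\in\mathbb F$ and for small $\varepsilon$,

$$\mu\{M\in V:d(M\lambda,\lambda')\le\varepsilon\}\le C\varepsilon^{2m-3}.\tag{11}$$

By compactness, it suffices to prove this with $(M,\lambda,\lambda')$ restricted to a neighbourhood of a given triple $(M_0,\lambda_0,\lambda_0')$. Only the case $M_0\lambda_0=\lambda_0'$ needs an argument.

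Write $M\lambda=(e(M),u(M))\in\mathbb R^{2m}$, $\lambda'=(e',u')$ and $\theta(M):=\langle e(M),u'\rangle$. At the given triple, the map $M\mapsto M\lambda$ has rank at least $2m-4$. The function $\theta$ is a linear combination of its coordinates, and it has nonzero differential by (T). Hence $\theta$ and suitable $2m-5$ coordinates of $M\lambda$ are part of a chart of $G$ at $M_0$. This remains true for nearby $(\lambda,\lambda')$, with uniform bounds on the Jacobian. The condition in (11) confines $\theta$ to an interval of length $2\varepsilon^2$, and each of the other $2m-5$ functions to an interval of length $2\varepsilon$. This proves (11).

Cover two patches $\Pi_1,\Pi_2$ as in Lemma 4.2(i). By Lemma 3.2 and (11),

$$\mu\{M\in V:M\Pi_1\cap\Pi_2\ne\emptyset\}\le C\varepsilon^{-2(m-2)}\varepsilon^{2m-3}=C\varepsilon.$$

Let $\varepsilon\to0$ and use Lemma 4.1. □

**Corollary 4.4.** *The groups $SO(m)$, $G_2$, $\mathrm{Spin}(7)$ and $SL(k,\mathbb C)$, $k\ge3$, in* (2) *are qualifying.*

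**Proof.** All of them are transitive on rays, and the first three are transitive on orthonormal pairs. For $SL(k,\mathbb C)$, write $\langle\cdot,u\rangle=\operatorname{Re}\xi$ with $\xi$ complex linear. Flags correspond to $\xi(e)\in i\mathbb R$.

For $k\ge3$, the group is transitive on the pairs of a nonzero vector $e$ and a nonzero functional $\xi$ with a prescribed value $\xi(e)$. Indeed, choose a basis adapted to the pair, and adjust the determinant on a basis vector in $\ker\xi$ other than $e$. The orbits in $\mathbb F$ are therefore given by $\operatorname{Im}\xi(e)>0$, $\operatorname{Im}\xi(e)<0$ and $\xi(e)=0$. Their codimensions are $0$, $0$ and $1$. □

The orbits of $SU(2)$ have codimension two, so the preceding count no longer tends to zero. Identify $\mathbb R^4$ with $\mathbb H$, and $SU(2)$ with left multiplication by unit quaternions. To a flag $(e,u)$ we attach its *type* $\bar ue$. This is a unit imaginary quaternion, and it is invariant under the action.

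**Lemma 4.5.** *Let $m=4$. For every patch and every type $\omega$, the set $E$ of points $y\in U\subseteq\mathbb R^2$ over which some flag has type $\omega$ is Lebesgue null.*

**Proof.** The set $E$ is compact. If it is not null, it has a density point $y_0$ at which Lemma 2.2(ii) applies to both $\varphi$ and $\psi$. Define a smooth family of flags $(e(y),u(y))$ by (5), with $\eta$ replaced by $\hat\eta:=\hat\varphi-\hat\psi$ and $w:=\nabla\hat\eta(y)$. Then $u$ is an immersion and $\langle e,\partial_ju\rangle=0$ for $j=1,2$. Differentiating gives

$$\langle\partial_1e,\partial_2u\rangle=\langle\partial_2e,\partial_1u\rangle.\tag{12}$$

On $E$ we have $e(y)-u(y)\omega=o(\|y-y_0\|)$. Hence $e=u\omega$ and $\partial_je=(\partial_ju)\omega$ at $y_0$. Right multiplication by $\omega$ is skew-symmetric, so (12) forces $\langle(\partial_1u)\omega,\partial_2u\rangle=0$ there.

At $y_0$, the vectors $u$, $u\omega$, $\partial_1u$ and $(\partial_1u)\omega$ form an orthogonal basis of $\mathbb R^4$. The vector $\partial_2u$ is orthogonal to all of them except possibly $\partial_1u$. It is thus parallel to $\partial_1u$, which is impossible for an immersion. □

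**Theorem 4.6.** *The group $SU(2)\subseteq GL(4,\mathbb R)$ is qualifying.*

**Proof.** Take two patches. Let $W\subseteq\mathbb R^2\times\mathbb R^2$ be the compact set of pairs $(y_1,y_2)$ over which they have flags of the same type. Over almost every $y_2$ there is only one flag. By Lemma 4.5 and Fubini's theorem, $W$ is null.

Fix one cell of each patch, as in Lemma 4.2(ii). Consider the unit quaternions $q$ that carry a flag $(e_1,u_1)$ over the first cell to a flag $(e_2,u_2)$ over the second. If there are any, call the pair of cells *active*, and fix one such quaternion $q'$, with flags $(e_1',u_1')$ and $(e_2',u_2')$. For any other $q$,

$$(q-q')u_1=(u_2-u_2')-q'(u_1-u_1'),\qquad\langle e_2',(q-q')u_1\rangle=\langle e_2',u_2\rangle-\langle e_1',u_1\rangle.$$

The first identity gives $\|q-q'\|\le C\varepsilon$. The right-hand side of the second is $O(\varepsilon^2)$. Replacing $u_1$ by $u_1'$ on its left-hand side causes an error $O(\varepsilon^2)$, so

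$$|\langle e_2'\overline{u_1'},\,q-q'\rangle|\le C\varepsilon^2.$$

The unit vector $e_2'\overline{u_1'}$ is orthogonal to $q'=u_2'\overline{u_1'}$. The quaternions $q$ in question therefore lie in a subset of the unit sphere of measure at most $C\varepsilon\cdot\varepsilon\cdot\varepsilon^2=C\varepsilon^4$.

It remains to count the active pairs. Fix $T$ and discard cells as in Lemma 4.2(iii). At most $C\varepsilon^{-4}/T$ pairs involve a discarded cell. The product of an active pair meets $W$. Since $W$ is compact and null, it meets only $o(\varepsilon^{-4})$ cubes of the grid of side $\varepsilon$. Each cube meets the products of at most $C_T^2$ pairs of remaining cells.

The quaternions that make the two patches intersect thus have measure at most $C/T+C_T^2\,o(1)$. Let $\varepsilon\to0$, then $T\to\infty$, and use Lemma 4.1. □

## 5. Obstructed groups

In this section we construct the counterexamples. For groups that are not transitive on rays, a smooth construction suffices.

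**Proposition 5.1.** *A closed group that does not satisfy* (T) *is obstructed.*

**Proof.** Let $\lambda_0=(e_0,u_0)$ satisfy $\langle Xe_0,u_0\rangle=0$ for all $X\in\mathfrak g$. Since $M^{-1}\mathfrak gM=\mathfrak g$, every flag $M\lambda_0=(e(M),u(M))$ with $M\in G$ has the same property.

The map $M\mapsto u(M)$ has constant rank. It therefore sends a compact neighbourhood $V$ of the identity into an embedded submanifold of $S$ whose tangent space at $u=u(M)$ consists of the vectors

$$X^\top u-\langle X^\top u,u\rangle u,\qquad X\in\mathfrak g.$$

These vectors are orthogonal to $e(M)$. By Taylor's formula and compactness, $V\lambda_0$ is admissible. Countably many left translates of $V$ cover $G$, so Lemma 3.4 gives a convex body $K$ with $G\lambda_0\subseteq\Lambda(K)$. Then $M\lambda_0\in M\Lambda(K)\cap\Lambda(K)$ for all $M\in G$. □

For the rest of this section, $H\subseteq O(m)$ is a compact group transitive on $S$, and $\mathcal O\subseteq\mathbb F$ is an $H$-orbit of codimension at least three:

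$$\dim\mathcal O\le2m-6.\tag{13}$$

We write $B(\lambda,r)$ for the closed $d$-ball in $\mathcal O$. A set of flags is *$s$-spread* if the normals of any two of its members are at distance at least $s$.

**Lemma 5.2.** *There are $c,C>0$ such that, for all $\lambda\in\mathcal O$ and $0<s\le r\le1$, the ball $B(\lambda,r)$ contains*

- (i) *an $s$-spread set with at least $c(r/s)^{m-2}$ points;*
- (ii) *a set with at most $C(r/s)^{2m-5}$ points that comes within $d$-distance $s$ of every point of $B(\lambda,r)$.*

**Proof.** By $H$-invariance, we may fix $\lambda=(e,u)$. The projection of $\mathcal O$ onto the normals is a submersion onto $S$. Identity (3), with $u''=u$, gives

$$|\langle e',u\rangle|\le|\langle e,u'\rangle|+\|e-e'\|\,\|u-u'\|.\tag{14}$$

(i) Choose a smooth local section $u'\mapsto\lambda(u')\in\mathcal O$ through $\lambda$. For $u'\in S\cap e^\perp$ near $u$, (14) gives $d(\lambda,\lambda(u'))\le C\|u'-u\|$. Now lift a maximal $s$-separated subset of a cap of radius $cr$ about $u$ in the $(m-2)$-dimensional sphere $S\cap e^\perp$.

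(ii) Let $l:=\dim\mathcal O$. The function $\theta(e',u'):=\langle e,u'\rangle$ has nonzero differential on $\mathcal O$ at $\lambda$. Complete it to a chart $(\theta,t_2,\dots,t_l)$ centred at $\lambda$. By (14), $d(\lambda,\cdot)$ is locally comparable to $\max\{|\theta|^{1/2},|t_2|,\dots,|t_l|\}$.

The invariant measure of every ball of radius $t\le2$ is therefore comparable to $t^{l+1}$. A maximal $s$-separated subset of $B(\lambda,r)$ has at most $C(r/s)^{l+1}$ points, and $l+1\le2m-5$ by (13). □

For $R\ge1$, put

$$\Gamma_R:=\{M\in GL(m,\mathbb R):M\mathcal O=\mathcal O,\ \|M\|\le R,\ \|M^{-1}\|\le R\},\qquad\beta:=2R^2.$$

The next lemma passes an overlap from one scale to the next, for all $M\in\Gamma_R$ at once.

**Lemma 5.3.** *For each $R\ge1$ there is $\rho\in(0,\frac12)$ with the following property. For $0<r\le1/(2\beta)$ and $\lambda\in\mathcal O$, one can choose finite $9\beta\rho r$-spread sets $X_r(\lambda),Y_r(\lambda)\subseteq B(\lambda,2\beta r)$ such that, for all $a,b\in\mathcal O$ and $M\in\Gamma_R$,*

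$$d(Ma,b)\le r\ \Longrightarrow\ d(Mx,y)\le\rho r\ \text{ for some }x\in X_r(a),\ y\in Y_r(b).$$

**Proof.** Let $\rho\le1/(21\beta^2)$ and $s:=\rho r$. The constants below may depend on $R$ and $\mathcal O$, but not on $\rho,r,a,b$.

Fix $a_0\in\mathcal O$. By Lemma 5.2(i), there is a $21\beta^2s$-spread set $X\subseteq B(a_0,r)$ with $N$ points, where $c\rho^{2-m}\le N\le C\rho^{2-m}$. For each $a$, choose $h_a\in H$ with $h_aa_0=a$, and put $X_r(a):=h_aX$. Since $\Gamma_Rh_a=\Gamma_R$, it suffices to construct $Y_r(b)$ so that the implication holds for $a=a_0$.

Fix $b$. Let $Y\subseteq B(b,2\beta r)$ be given by Lemma 5.2(ii), so that $|Y|\le C\rho^{5-2m}$, and order $Y$. If $M\in\Gamma_R$ and $d(Ma_0,b)\le r$, then $MX\subseteq B(b,2\beta r)$. Replace each point of $MX$ by the first point of $Y$ within distance $s$ of it. By Lemma 3.2, the resulting set $Y_M$ has $N$ points and is $19\beta s$-spread. We must find a $9\beta s$-spread subset of $Y$ that meets every $Y_M$.

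We first count these sets. The condition $d(Mx,y)\le s$ is semialgebraic in $(M,x,y,s)$, so it is decided by the signs of a fixed finite list of polynomials. The set $Y_M$ is determined by which pairs $(x,y)\in X\times Y$ satisfy the condition. By Lemma 2.2(iii), there are at most

$$C(N|Y|)^{m^2}\le C\rho^{-C}$$

different sets $Y_M$.

Now choose points of $Y$ one at a time. Call a point *available* if its normal is at distance at least $9\beta s$ from the normals of all points already chosen. A chosen point makes at most one point of each $Y_M$ unavailable. As long as at most $N/2$ points have been chosen, each $Y_M$ therefore contains at least $N/2$ available points. By double counting, some available point belongs to a fraction at least $N/(2|Y|)$ of the sets $Y_M$ not yet met. Choose it.

After $\lfloor N/2\rfloor+1$ steps, the number of sets not met is at most

$$C\rho^{-C}\exp\Big(-\frac{N^2}{4|Y|}\Big)\le C\rho^{-C}\exp(-c/\rho),$$

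because $2(m-2)-(2m-5)=1$. For small $\rho$ this is less than one. Stop as soon as all the sets are met, and let $Y_r(b)$ consist of the chosen points. □

**Theorem 5.4.** *Let $H\subseteq O(m)$ be a compact group transitive on $S$, and let $\mathcal O$ be an $H$-orbit in $\mathbb F$ of codimension at least three. There is a convex body $K$ such that $M\Lambda(K)\cap\Lambda(K)\ne\emptyset$ for every $M\in GL(m,\mathbb R)$ with $M\mathcal O=\mathcal O$.*

**Proof.** Fix an integer $R\ge1$, take $\rho$ from Lemma 5.3, and put $r_j:=\rho^j/(2\beta)$. An *$X$-chain* from $\lambda_0$ is an infinite sequence with $\lambda_{j+1}\in X_{r_j}(\lambda_j)$. Define *$Y$-chains* in the same way. Every chain converges, and its limit is within $4\beta r_j$ of $\lambda_j$. Let $Z_X(\lambda_0)$ and $Z_Y(\lambda_0)$ be the sets of limits.

These sets are admissible. Indeed, suppose that two chains of the same kind agree up to index $j$ and differ at index $j+1$. Their limits $(e,u)$ and $(e',u')$ satisfy

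$$|\langle e,u'\rangle|\le(8\beta r_j)^2,\qquad\|u-u'\|\ge9\beta r_{j+1}-8\beta r_{j+1}=\beta\rho r_j.$$

Thus (4) holds with $C=64\rho^{-2}$.

Fix $a_0\in\mathcal O$ and a finite set $\mathcal N\subseteq\mathcal O$ that comes within $r_0$ of every point of $\mathcal O$. Given $M\in\Gamma_R$, choose $b_0\in\mathcal N$ with $d(Ma_0,b_0)\le r_0$. Lemma 5.3 inductively provides an $X$-chain $(a_j)$ and a $Y$-chain $(b_j)$ with $d(Ma_j,b_j)\le r_j$. Passing to the limit gives

$$MZ_X(a_0)\cap Z_Y(b_0)\ne\emptyset.$$

For each $R$ we have used finitely many admissible sets. By Lemma 3.4, all of them, for $R=1,2,\dots$, lie in $\Lambda(K)$ for one convex body $K$. □

## 6. The classification and applications to optimization problems

We now combine the two preceding sections and return to almost convex functions.

### 6.1. Classification of the groups

**Theorem 6.1.** *Let $G$ be a closed subgroup of $GL(m,\mathbb R)$, $m\ge3$. If $G$ contains a conjugate of a group in* (2)*, then it is qualifying. Otherwise it is obstructed.*

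**Proof.** The first assertion follows from Corollary 4.4, Theorem 4.6 and Lemma 3.6.

Suppose that $G$ contains no such conjugate. By Lemma 3.6 and Proposition 5.1, we may assume that $G$ is connected and transitive on rays. Let $P$ be the closure of $\{tM:t>0,\ M\in G\}$ in $GL(m,\mathbb R)$. Then $P$ is connected and transitive on nonzero vectors. As $G$ is closed, $[P,P]\subseteq G\subseteq P$.

Apply Lemma 2.3. For $m=4$, every group listed there contains a conjugate of $SU(2)$. After conjugation, only the following four cases remain. In each we exhibit a $G$-invariant orbit $\mathcal O$ satisfying (13).

(a) *$[P,P]$ is $SU(k)$ or $Sp(2k,\mathbb R)$, and $m=2k\ge6$.* Every element of $G$ is a positive multiple of a symplectic matrix $M$, and $MJ=JM^{-\top}$ for the standard complex structure $J$. Thus $G$ preserves

$$\mathcal O:=\{(Ju,u):u\in S\},$$

a $U(k)$-orbit of dimension $m-1\le2m-6$.

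(b) *$[P,P]=Sp(2k,\mathbb C)$, and $m=4k\ge8$.* Let $\Omega$ be the standard symplectic matrix of order $2k$. For $M\in Sp(2k,\mathbb C)$ we have $M\Omega\bar u=\Omega\,\overline{(M^*)^{-1}u}$, and $M^*$ is the transpose of $M$ as a real linear map. Hence these matrices, as well as the complex scalars, preserve

$$\mathcal O:=\{(\zeta\,\Omega\bar u,u):u\in S,\ \zeta\in\mathbb C,\ |\zeta|=1\}.$$

This is an orbit of $U(1)Sp(k)$ of dimension $m\le2m-6$.

(c) *$[P,P]$ is $Sp(k)$, $Sp(k)Sp(1)$, $SL(k,\mathbb H)$ or $SL(k,\mathbb H)Sp(1)$, and $m=4k\ge8$.* Then $G$ permutes the quaternionic lines, so it preserves

$$\mathcal O:=\{(e,u)\in\mathbb F:u\perp e\mathbb H\}.$$

This is an $Sp(k)$-orbit of dimension $(m-1)+(m-5)=2m-6$.

(d) *$[P,P]$ is $\mathrm{Spin}(9)$ or $\mathrm{Spin}(9,1)$, and $m=16$.* Then $G$ permutes the eight-dimensional octonionic lines through the origin. The stabilizer of $e\in S$ in $\mathrm{Spin}(9)$ is transitive on the unit vectors orthogonal to the octonionic line through $e$. For these standard facts, see [16, Chapter 1]. The flags $(e,u)$ with $u$ orthogonal to that line thus form a $G$-invariant $\mathrm{Spin}(9)$-orbit of dimension $15+7\le26$.

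In each case Theorem 5.4 shows that $G$ is obstructed. □

### 6.2. Applications to almost convex optimization problems

Consider the following parametric form of the problem (OPS) of [8]:

$$(\mathrm P_{M,a})\qquad\inf\ f(x)+g(Mx+a)\quad\text{subject to}\quad x\in\mathbb R^m.$$

Local solutions are understood to have finite value.

**Theorem 6.2.** *Let $G$ be a closed subgroup of $GL(m,\mathbb R)$, $m\ge3$.*

- (i) *Suppose that $G$ contains a conjugate of a group in* (2)*. For all proper almost convex $f,g:\mathbb R^m\to\widetilde{\mathbb R}$, there is a null set $E\subseteq G$, depending only on the closures of their domains, such that $h_{M,a}$ is almost convex for all $M\in G\setminus E$ and all $a\in\mathbb R^m$. For these $M$ and $a$, every local solution of $(\mathrm P_{M,a})$ is global.*
- (ii) *Suppose that $G$ contains no such conjugate. There are a convex body $K$ and an almost convex $f$ with domain $K$ such that, with $g:=\delta_{-K}$, the following holds. For every $M\in G$ there is $a\in\mathbb R^m$ for which $(\mathrm P_{M,a})$ has infinitely many different local minimum values. In particular, $h_{M,a}$ is not almost convex.*

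**Proof.** Combine Theorem 6.1, Proposition 3.3 and Lemma 2.1(iii). □

Nearly equal functions in the sense of [8] have domains with the same closure. The set $E$ in (i) therefore serves at once for all functions nearly equal to $f$ and $g$, and for all their linear perturbations.

**Example 6.3.** The diagonal, triangular and Lorentz groups are not transitive on rays, so they fall under (ii). On $\mathbb C^k=\mathbb R^{2k}$, $k\ge2$, both $SO(2k)$ and $GL(k,\mathbb C)$ fall under (i). Their intersection $U(k)$ falls under (i) for $k=2$ and under (ii) for $k\ge3$. The same threshold holds for $Sp(2k,\mathbb R)$.

Our last result shows that the counterexamples for the unitary and symplectic groups cannot have semialgebraic domains.

**Proposition 6.4.** *Let $G$ be a closed semialgebraic group satisfying* (T)*. Let $f,g$ be proper almost convex functions with semialgebraic domains. Then, for almost every $M\in G$, the function $h_{M,a}$ is almost convex for every $a$.*

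**Proof.** Let $K,L$ be as in Proposition 3.3(i). The set of $M\in G$ with $M\Lambda(K)\cap\Lambda(L)\ne\emptyset$ is semialgebraic. Suppose that it is not null, so that it has interior points in $G$.

Witnessing segments can be shortened so that $M$ maps the first onto a translate of the second. By semialgebraic choice and generic smoothness [3], on a nonempty open subset of $G$ there are therefore $C^1$ maps $x,x'$ into $K$, $y,y'$ into $L$, and $u$ into $S$ such that

- $v:=x'-x\ne0$ and $y'-y=Mv$;
- $x$ and $x'$ maximize $\langle\cdot,u\rangle$ on $K$;
- $y$ and $y'$ maximize $\langle\cdot,M^{-\top}u\rangle$ on $L$.

Fix $M$ in this set and $X\in\mathfrak g$, and differentiate along $t\mapsto M\exp(tX)$ at $t=0$. Maximality gives $\langle\dot x,u\rangle=\langle\dot x',u\rangle=0$, so $\langle\dot v,u\rangle=0$. The same argument for $y,y'$ gives

$$0=\langle MXv+M\dot v,M^{-\top}u\rangle=\langle Xv,u\rangle.$$

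Since $X$ is arbitrary, this contradicts (T) at the flag $(v/\|v\|,u)$. The conclusion follows from Proposition 3.3(i). □
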